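# Swish: The Weights Grow, the Curve Remains

Claude

*Autonomous unpublished manuscript*

## Abstract

Swish, $z\mapsto z/(1+e^{-\beta z})$, looks like ReLU at large scales, and the weights of a classifier grow without bound during training. For fixed $\beta$ the rescaled network therefore ends up as a ReLU network. We ask whether this is still true when $\beta$ is trained.

In general it is not, and the reason is a symmetry found by Głuch and Urbanke. For any depth and width we show that, once gradient flow fits the data, a normalized margin is exactly monotone and the weights converge in direction. The limit satisfies the first-order conditions of a margin problem in which *each neuron chooses the shape of its activation at no cost*. For two correlated samples of opposite label, apart from one exceptional angle, no fitting trajectory of a two-layer network has a ReLU limit. Starting from $\beta=1$, the final margin at depth $K$ can exceed that of every ReLU network by a factor of about $1.0998^{K-1}$. At large depth a universal positive margin is reachable on every dataset with a bias coordinate, however close the two classes are.

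## 1 Introduction

An over-parametrized network can fit its training set in many ways, and the learning algorithm picks one of them. For classification, the best understood selection rule is margin maximization.

Soudry et al. [15] established this rule for linear models. For homogeneous networks, such as ReLU networks without biases, Lyu and Li [11] showed that a smoothed normalized margin increases once the data are fitted. They also showed that limit directions are Karush–Kuhn–Tucker (KKT) points of a margin problem. Ji and Telgarsky [6] proved that the direction converges.

Two lines of work go beyond homogeneity. Kunin et al. [8] let different parameters scale at different *nonnegative* rates, and assume that the normalized parameters converge. Cai et al. [1] treat networks that are homogeneous up to lower-order terms. Under a strengthened fitting condition they prove convergence of margin and direction, and they describe the limit through the leading homogeneous part. Swish networks with fixed $\beta$ belong to this class, and their leading part is a ReLU network. In that theory the curvature of the activation is a transient.

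**Trained gates.** Swish was proposed with the option of training $\beta$ [14]. We call $\beta$ the *gate* of the neuron. Głuch and Urbanke [3] noticed that a trained gate restores a scaling symmetry. They derived the corresponding conservation law, an analogue of the balance law for ReLU [2], and asked whether it can account for an advantage of Swish. Such laws have been studied extensively, see e.g. [7, 12, 16]. To our knowledge, it has not been asked what this one implies about the end point of training:

> Does a Swish network with trained gates turn into a ReLU network?

Neither extension above answers this. The symmetry assigns *negative* rates to the gates, and the deviation from homogeneity can be of the same order as the output.

**Our contribution.** We consider gradient flow on the exponential or logistic loss. We assume only that the total loss at some time drops below $\ell(0)$, as in the homogeneous theory. Let $R$ be the norm of the last layer.

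First, we find an exactly monotone margin and show that the gates grow at most like $R^{1/3}$ (Theorem 1). This exponent is attained.

Second, we prove convergence in direction and identify the margin problem (Theorem 2). A gate in layer $h$ enters it only through the *shape* $R^h\beta$, on which there is no constraint. A neuron keeps a smooth shape by sending its gate to zero at the rate $R^{-h}$.

Third, we show that this can be forced. A first-layer neuron can become a ReLU only if it meets an extra condition that has no counterpart in the ReLU theory. For two correlated samples this condition fails from every initialization and at every width (Theorem 3).

Finally, we quantify the gain (Theorems 4 and 5). In the table, $\Delta$ is half the distance between the classes and $\mu\approx1.0998$ is the largest slope of Swish.

| | ReLU, or Swish with frozen gates | Swish with trained gates |
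|---|---|---|
| Rescaled limits | ReLU networks | Swish networks with free shapes |
| Final margin at depth $K$ | at most $\Delta$ | at most $\mu^{K-1}\Delta$, and this is sharp |
| Any dataset with a bias coordinate, $K$ large | at most $\Delta$ | more than $1/21$ is reachable |

The soft margin and its pairing with the Cauchy–Schwarz inequality come from [11]. The use of Kurdyka's inequality follows [6], and adding a power of the radius to a normalized objective goes back to [10]. Families of rescaled activations, including Swish with its linear and ReLU limits, also appear in the function spaces of Nakhleh and Nowak [13]. Here such a family is produced by unregularized training.

## 2 Learning Setup And Tools

### 2.1 The network

The training set is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$. All norms are Euclidean or Frobenius. Put
$$g(s)=\frac1{1+e^{-s}},\qquad S_\beta(z)=z\,g(\beta z),\qquad S_{+\infty}(z)=\max(z,0),\qquad S_{-\infty}(z)=\min(z,0).$$
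A network of depth $K\ge2$ has parameters $\theta=(W,\beta)$ and computes
$$a^{(0)}=x,\qquad z^{(h)}=W^{(h)}a^{(h-1)},\qquad a^{(h)}_j=S_{\beta^{(h)}_j}\big(z^{(h)}_j\big)\quad(h<K),\qquad f_\theta(x)=z^{(K)}\in\mathbb R .$$
During training the gates are unconstrained real numbers. Infinite gates occur only in limits. Since $S_{-\infty}(z)=-S_{+\infty}(-z)$, a network whose gates are all infinite is a ReLU network.

**Observation 1.** Let $\varphi(s)=sg(s)$ and $\psi(s)=s^2g'(s)$.

- (a) $S_{\beta/\lambda}(\lambda z)=\lambda S_\beta(z)$ for $\lambda\ne0$.
- (b) $\partial_zS_\beta(z)=\varphi'(\beta z)$ and $\beta^2\partial_\beta S_\beta(z)=\psi(\beta z)$.
- (c) $\varphi'$ and $\psi$ extend continuously to $[-\infty,\infty]$. At $-\infty,0,+\infty$ the slope $\varphi'$ equals $0,\frac12,1$ and $\psi$ vanishes. Elsewhere $\psi>0$.
- (d) $\varphi'(s)+\varphi'(-s)=1$. The maximum $\mu\approx1.0998$ of $\varphi'$ is attained at $s_*\approx2.40$.
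- (e) $|S_\beta(z)|\le|z|$, and $S_\beta(z)$ is jointly continuous on $[-\infty,\infty]\times\mathbb R$.

In particular,
$$|f(x)|\le\|x\|\prod_h\|W^{(h)}\|,\qquad \Big\|\frac{\partial f}{\partial a^{(h)}}\Big\|\le\mu^K\prod_{l>h}\|W^{(l)}\|. \tag{1}$$
We write $q_i=y_if_\theta(x_i)$ and $s^{(h)}_{ij}=\beta^{(h)}_jz^{(h)}_j(x_i)$. With $\|W\|^2=\sum_h\|W^{(h)}\|^2$, the *normalized margin* is
$$\gamma(\theta)=\frac{\min_iq_i}{(\|W\|^2/K)^{K/2}} .$$

### 2.2 The dynamics

The loss is $L=\sum_i\ell(q_i)$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. Define the soft margin $\Lambda=\ell^{-1}(L)$, and put $p_i=\partial\Lambda/\partial q_i$ and $\nu=\sum_ip_iq_i$. Gradient flow (GF) is
$$\dot\theta=-\nabla L=\kappa\nabla\Lambda=\kappa\sum_ip_i\nabla q_i,\qquad \kappa=-\ell'(\Lambda)>0. \tag{2}$$
It exists for all times because $\int\|\dot\theta\|^2dt\le L(\theta(0))$.

A trajectory *fits* if $L<\ell(0)$, that is $\Lambda>0$, at some time. We call that time $0$. From then on $\Lambda$ stays positive, and so do all $q_i$. The letters $c,C$ denote positive constants that may depend on the trajectory but not on time.

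**Lemma 1.** If all $q_i>0$, then
$$0<p_i\le1,\qquad \min_iq_i-n\le\Lambda\le\min_iq_i,\qquad \Lambda\le\nu\le\Lambda+n .$$
As $\Lambda\to\infty$ we have $p_i=e^{\Lambda-q_i}+o(1)$ and $\sum_ip_i\to1$.

*Proof.* Put $q_I=\sum_{i\in I}q_i$. Then $e^{-\Lambda}=\sum_Ie^{-q_I}$. For the exponential loss $I$ runs over singletons. For the logistic loss it runs over all nonempty subsets, because $1+e^{-\Lambda}=\prod_i(1+e^{-q_i})$. There are at most $2^n$ terms, which gives the bounds on $\Lambda$.

The numbers $\pi_I=e^{\Lambda-q_I}$ form a probability vector, $p_i=\sum_{I\ni i}\pi_I$, and $\nu-\Lambda$ is the entropy of $\pi$. Finally, $\pi_I\le e^{-\Lambda}$ if $|I|\ge2$. ∎

We need one external result.

**Lemma 2** (Kurdyka [9, Theorem 1]). Let $U\subset\mathbb R^N$ be open and bounded. Let $E:U\to(0,\infty)$ be $C^1$ and definable in an o-minimal structure. Then there are $c,\epsilon>0$ and an increasing $C^1$ function $\Psi:(0,\epsilon)\to(0,\infty)$ such that $\Psi'(E)\|\nabla E\|\ge c$ wherever $E<\epsilon$.

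By Wilkie's theorem [17], functions built from arithmetic operations, roots, $\exp$ and $\log$ are definable in one such structure.

## 3 Swish Symmetry Leads To a Monotone Margin

**Symmetry.** By Observation 1(a), the output is unchanged if we multiply the incoming weights of a neuron by $\lambda$ and divide its gate and its outgoing weights by $\lambda$. This is the symmetry of [3]. Applying the same identity layer after layer gives
$$f_{(\lambda W,\ \lambda^{-1}\beta^{(1)},\dots,\lambda^{-(K-1)}\beta^{(K-1)})}=\lambda^Kf_{(W,\beta)},\qquad\lambda>0. \tag{3}$$

**Generator.** The generator of (3) has components $W$ and $-h\beta^{(h)}$. Put
$$A=\langle W,\nabla_W\Lambda\rangle,\qquad B=\sum_hh\,\langle\beta^{(h)},\nabla_{\beta^{(h)}}\Lambda\rangle .$$
Differentiating (3) at $\lambda=1$ and summing over the samples with weights $p_iy_i$ yields
$$A-B=K\nu. \tag{4}$$

**Conserved Quantity.** The gradient is orthogonal to the generator of the single-neuron symmetry. As shown in [3], GF therefore satisfies
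$$\|W^{(h)}[j,:]\|^2-\|W^{(h+1)}[:,j]\|^2-\big(\beta^{(h)}_j\big)^2=\text{const}. \tag{5}$$

The quadratic form that belongs to (3) is indefinite, so it cannot serve as a norm. We reverse its negative signs and define
$$\rho^2=\frac1K\Big(\|W\|^2+\sum_hh\|\beta^{(h)}\|^2\Big),\qquad \Gamma=\frac{\Lambda}{\rho^K}.$$

**Lemma 3.** Along a fitting trajectory, $\Gamma$ is nondecreasing and $0<\Gamma\le\gamma\le\max_i\|x_i\|$.

*Proof.* The bounds follow from Lemma 1, (1) and the inequality of arithmetic and geometric means. By (2), $K\rho\dot\rho=\kappa(A+B)$. Hence
$$\frac{d}{dt}\log\Gamma=\kappa\Big(\frac{\|\nabla\Lambda\|^2}{\Lambda}-\frac{A+B}{\rho^2}\Big).$$
If $A+B\le0$ we are done. Otherwise (4) and $\nu\ge\Lambda$ give
$$K\Lambda(A+B)\le(A-B)(A+B)\le A^2\le K\rho^2\|\nabla\Lambda\|^2 .$$
∎

We can now show that the gates are negligible in (5). Recall that $R=\|W^{(K)}\|$.

**Theorem 1.** Along every fitting trajectory, $L\to0$, $R$ increases to infinity, and $\gamma(\theta(t))$ converges to a limit $\gamma_\infty\ge\Gamma(0)>0$. Moreover,
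$$\|\beta^{(1)}\|=O(R^{1/3}),\qquad\|\beta^{(2)}\|=O\big((\log R)^{1/3}\big),\qquad\beta^{(h)}\text{ converges for }h\ge3,$$
and $\|W^{(h)}\|^2=R^2+O(R^{2/3})$ for every $h$.

*Proof.* The output is linear in $W^{(K)}$, so $R\dot R=\kappa\nu\ge\kappa\Lambda>0$. Suppose $\Lambda$ were bounded. Then $\kappa\Lambda\ge c$, so $R\to\infty$. But $\rho^K\le\Lambda/\Gamma(0)$ would be bounded, contradicting $\rho\ge R/\sqrt K$. Thus $\Lambda\to\infty$, and $\rho\to\infty$ because $\Gamma$ is bounded.

Use $R$ as the time variable. By (2) and Observation 1(b),
$$\frac{d}{dR}\big(\beta^{(h)}_j\big)^3=\frac{3R}{\nu}\sum_ip_iy_i\,\frac{\partial f(x_i)}{\partial a^{(h)}_j}\,\psi\big(s^{(h)}_{ij}\big). \tag{6}$$
The sum is $O(\rho^{K-h})$ by (1), while $\nu\ge\Gamma(0)\rho^K$. So the right-hand side is $O(R\rho^{-h})=O(R^{1-h})$.

If $R$ were bounded, the gates would be bounded. By (5) all weights would then be bounded, contradicting $\rho\to\infty$. Hence $R\to\infty$. Integrating (6) gives the claims on the gates, and (5) gives the claim on the weights. Consequently $\rho^2\sim\|W\|^2/K\sim R^2$. With Lemma 1 this shows $\gamma/\Gamma\to1$, and $\Gamma$ converges by Lemma 3. ∎

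**Implications.** Every fitting trajectory has $\nu\sim\Lambda\sim\gamma_\infty R^K$, even on data that no ReLU network of the same architecture separates. The gates take up a vanishing share of the norm. They may nevertheless affect the output at leading order, as we see next.

## 4 Slow Gates Lead To a Margin Problem With Free Shapes

Define the rescaled weights $\bar W=W/R$ and the *shapes* $b^{(h)}=R^h\beta^{(h)}$. By (3), $f_\theta=R^Kf_{\bar W,b}$, and the two networks have the same $s^{(h)}_{ij}$. Theorem 1 and Observation 1(e) give
$$\min_iy_if_{\bar W,b}(x_i)=\gamma_\infty\quad\text{at every limit point of }(\bar W(t),b(t)), \tag{7}$$
where shapes take values in $[-\infty,\infty]$. This suggests the problem
$$\text{maximize }\ \min_iy_if_{W,b}(x_i)\quad\text{subject to }\ \|W^{(h)}\|\le1\text{ for all }h,\quad b\text{ arbitrary}. \tag{P}$$

**Definition 1.** A tuple $(W,b,p,s)$ is a *KKT point of (P) with value* $\gamma>0$ if the following hold.

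1. All layers have norm $1$, and $\min_iy_if_{W,b}(x_i)=\gamma$. The vector $p$ is a probability vector supported on the minimizers.
2. $s^{(h)}_{ij}=b^{(h)}_jz^{(h)}_j(x_i)$, unless this product has the form $\pm\infty\cdot0$. In that case we say that $x_i$ lies *on the kink* of the neuron, and $s^{(h)}_{ij}\in[-\infty,\infty]$ is arbitrary.
3. With derivatives computed by back-propagation using the slopes $\varphi'(s^{(h)}_{ij})$,
$$\sum_ip_iy_i\nabla_Wf(x_i)=\gamma W,\qquad\sum_ip_iy_i\frac{\partial f(x_i)}{\partial b^{(h)}_j}=0\quad\text{for every finite }b^{(h)}_j .$$

Away from kinks these are the usual first-order conditions. On a kink the admissible slopes are the limits of slopes of nearby Swish networks.

**Theorem 2.** Along every fitting trajectory, $\bar W(t)$ converges to a limit $W_\infty$. There is a set $T$ of times with $\int_{t\notin T}d\log R<\infty$ such that every limit point of $(\bar W,b,p,s)$, as $t\to\infty$ in $T$, is a KKT point of (P) with value $\gamma_\infty$.

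We call these limit points the *regular limits*. They form a nonempty compact set.

*Proof.* **Polar coordinates.** Let $r=\|\theta\|$, $\omega=\theta/r$ and $G=\Lambda/r^K$. By Theorem 1,
$$r/R\to\sqrt K,\qquad G\to G_\infty:=K^{-K/2}\gamma_\infty,\qquad \eta:=\|\beta\|/r=O(r^{-2/3}).$$
Introduce the clock $d\tau=\kappa r^{K-2}dt$, and let a prime denote $d/d\tau$ in this proof. Then $(\log R)'=\nu/(R^2r^{K-2})$ tends to a positive constant. So $d\tau$ and $d\log R$ are comparable.

Regard $G$ as a function of $(r,\omega)$. Let $v$ be its gradient along the sphere and let $D=r\,\partial_rG$. Then
$$r^{1-K}\nabla\Lambda=v+(KG+D)\,\omega, \tag{8}$$
and (2) becomes
$$\omega'=v,\qquad(\log r)'=KG+D,\qquad G'=\|v\|^2+D(KG+D).$$

**The radial derivative.** For a homogeneous network $D$ would be $O(r^{-K})$. Here it need not be small, but we can bound it in terms of $v$. By (4),
$$D=r^{-K}\Big(K(\nu-\Lambda)+\sum_h(h+1)\langle\beta^{(h)},\nabla_{\beta^{(h)}}\Lambda\rangle\Big).$$
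The $\beta$-components of (8) give $r^{1-K}\|\nabla_\beta\Lambda\|\le\|v\|+\eta(KG+|D|)$. With Lemma 1 and $K\ge2$ we get
$$|D|\le Cr^{-2}+C\eta\|v\|+C\eta^2(1+|D|).$$
At late times the term $C\eta^2|D|$ can be absorbed on the left. With $u=r^{-1/2}$ this leaves
$$|D|\le Cu^{4/3}\,(u+\|v\|). \tag{9}$$

**Finite length.** Put $E=G_\infty-G+u^2$. Then
$$E'=-\|v\|^2-KGu^2-D^2-D(KG+u^2).$$
By (9), $|D|\le Cu^{1/3}(u+\|v\|)^2$. Hence at late times
$$E'\le-c\,(u+\|v\|)^2 .$$
Since $E\to0$, it follows that $E>0$ at late times.

Now view $E$ as a function of $\zeta=(1+u)\omega$ on the shell $1<\|\zeta\|<2$. It is smooth and definable, so Lemma 2 applies on the open subset where $E>0$. We have $\nabla_\omega E=-v$ and $\partial_uE=2u+2D/u$. By (9), $\|\nabla_\zeta E\|\le C(u+\|v\|)$ along the trajectory. Therefore
$$-\frac{d}{d\tau}\Psi(E)\ge\frac{c\,(u+\|v\|)^2}{\|\nabla_\zeta E\|}\ge c\,\|v\|.$$
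As $\Psi$ is positive, $\int\|v\|\,d\tau<\infty$. Thus $\omega$ converges, and so does $\bar W$. The limit of $\omega$ is $(W_\infty/\sqrt K,\,0)$.

**First-order conditions.** Let $m(\tau)=e^{-\tau}+\int_\tau^\infty\|v\|$, and let $T$ be the set of times at which $\|v\|\le\sqrt m$. Its complement has $\tau$-measure at most $\int\|v\|/\sqrt m\,d\tau\le2\sqrt{m(0)}$.

Along $T$ we have $v\to0$, and $D\to0$ by (9). Then (8) gives
$$R^{1-K}\nabla\Lambda\to(\gamma_\infty W_\infty,\,0).$$
By (3),
$$R^{1-K}\nabla_W\Lambda=\sum_ip_iy_i\nabla_Wf_{\bar W,b}(x_i),\qquad R^{1-K}\nabla_{\beta^{(h)}}\Lambda=R^{h+1}\sum_ip_iy_i\nabla_{b^{(h)}}f_{\bar W,b}(x_i).$$
The back-propagation formulas are polynomials in the weights, the activations, the slopes $\varphi'(s)$ and the quantities $z^2g'(s)$. They therefore pass to the limit, which proves condition 3. Condition 2 holds by continuity.

For condition 1, use Theorem 1, (7) and Lemma 1. If sample $i$ has limiting margin larger than $\gamma_\infty$, then $\Lambda-q_i\to-\infty$, and so $p_i\to0$. ∎

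**Implications.** The gates are trained by the same Euclidean flow as the weights, yet (P) charges nothing for them. The ReLU margin problem is the part of (P) where all shapes are infinite. The next section shows that training may be unable to stay there.

## 5 Kinks Lead To Vanishing Gates

At an infinite shape Definition 1 imposes no condition on the gate, but the dynamics does. For a neuron $j$ of the first layer, put
$$\chi_j=\sum_ip_iy_i\,\frac{\partial f_{\bar W,b}(x_i)}{\partial a^{(1)}_j}\,\psi\big(s^{(1)}_{ij}\big).$$
This is a continuous function of $(\bar W,b,p,s)$, bounded along the trajectory. Equation (6) reads
$$\frac{d}{dR}\big(\beta^{(1)}_j\big)^3=\Big(\frac3{\gamma_\infty}+o(1)\Big)\chi_j. \tag{10}$$

**Lemma 4.** If $\beta^{(1)}_j>0$ at all late times, then $\chi_j\ge0$ in some regular limit.

*Proof.* Otherwise, by compactness, $\chi_j\le-c$ at all late times in $T$. Let $X$ be the set of values that $R$ takes outside $T$. Since $\int_XdR/R<\infty$, dominated convergence shows that $X\cap[0,R]$ has measure $o(R)$. Integrating (10) gives $(\beta^{(1)}_j)^3\to-\infty$, a contradiction. ∎

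To see what this means, let $K=2$ and suppose that $b_j\to+\infty$ for a neuron with nonzero limiting weights. Only samples on its kink contribute to $\chi_j$. Suppose their labels are opposite to the sign of its output weight. Then every contribution is nonpositive, so in some regular limit all of them vanish. By Observation 1(c), each such sample with $p_i>0$ must then have slope $0$, $\frac12$ or $1$. The KKT conditions for ReLU may require some other slope in $[0,1]$. This already happens for two samples.

**Theorem 3.** Let $K=2$, with any width. Let the data be unit vectors $x_+,x_-$ with labels $+1,-1$ and
$$\alpha=\langle x_+,x_-\rangle\in(0,1)\setminus\{\tfrac12\}.$$
Then, along every fitting trajectory, every regular limit contains a neuron with nonzero weights and finite shape. Consequently, at all late times in $T$, some neuron with nonzero limiting weights has $|\beta_j|\le C/R$.

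*Proof.* Write $\gamma=\gamma_\infty$. Let $w_j$ and $o_j$ be the incoming and outgoing weights of neuron $j$ in $W_\infty$. By (5) and Theorem 1, $\|w_j\|=|o_j|$. Call the neuron *alive* if $o_j\ne0$.

Suppose that in some regular limit all alive neurons have infinite shape. Negating the weights and the gate of a neuron preserves $f$ and commutes with GF. So we may assume that these shapes are all $+\infty$. Since $\gamma>0$, both signs of $o_j$ occur.

**The limit is rigid.** Let $k_\pm$ be the slopes of neuron $j$ at $x_\pm$. Condition 3 says
$$\gamma o_j=p_+\langle w_j,x_+\rangle_+-p_-\langle w_j,x_-\rangle_+,\qquad \gamma w_j=o_j\,(p_+k_+x_+-p_-k_-x_-),$$
where $\langle\cdot,\cdot\rangle_+$ is the positive part of the inner product. If $o_j>0$, the first equation forces $\langle w_j,x_+\rangle>0$, so $k_+=1$. Taking the norm of the second equation, and its inner product with $x_-$, gives
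$$\gamma^2=(1-\alpha^2)p_+^2+(\alpha p_+-k_-p_-)^2,\qquad\gamma\langle w_j,x_-\rangle=o_j(\alpha p_+-k_-p_-). \tag{11}$$
If $o_j<0$, the same holds with the subscripts $+$ and $-$ exchanged and with $|o_j|$ in place of $o_j$.

By symmetry assume $p_+\le p_-$, and take $o_j>0$. If $\langle w_j,x_-\rangle<0$ then $k_-=0$, and if $\langle w_j,x_-\rangle>0$ then $k_-=1$. Both contradict the second equation in (11). Hence
$$\langle w_j,x_-\rangle=0,\qquad k_-p_-=\alpha p_+,\qquad\gamma^2=(1-\alpha^2)p_+^2 .$$
A neuron with $o_j<0$ gives $\gamma^2\ge(1-\alpha^2)p_-^2$. So $p_+=p_-=\frac12$, and the same argument applies to the neurons with $o_j<0$. Thus every alive neuron has the sample of opposite sign on its kink, with slope $\alpha$.

**All limits are the same.** Because of these kinks, for arbitrary shapes $b$ we have
$$\pm f_{W_\infty,b}(x_\pm)=\sum_{j:\ \pm o_j>0}|o_j|\,z_j\,g(b_jz_j),\qquad z_j=\langle w_j,x_\pm\rangle>0 .$$
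Both sums equal $\gamma$ when all alive shapes are $+\infty$, since $p_\pm>0$. If any alive shape is smaller, one of the sums is smaller than $\gamma$. By (7), $b_j(t)\to+\infty$ for every alive neuron. Hence the previous step applies to every regular limit.

**The contradiction.** Fix $j$ with $o_j>0$. Its gate is positive at late times. In every regular limit, $\chi_j=-\frac12o_j\psi(s)$ for some $s$ with $\varphi'(s)=\alpha$. As $\alpha\notin\{0,\frac12,1\}$, we have $\psi(s)>0$. This contradicts Lemma 4.

The last claim of the theorem follows by compactness. ∎

**Implications.** Theorem 3 covers initializations that are arbitrarily close to a best ReLU classifier, with arbitrarily large weights and gates. Even then, training eventually takes a gate down to order $1/R$.

With the opposite sign of $\chi_j$ a kink sharpens, and the bound of Theorem 1 is attained.

**Example 1.** Take unit vectors $x_1,x_2$ with inner product $\alpha=1/20$, both labelled $+1$. Take two neurons with a common output weight $o>0$ and a common gate $\beta$. Let their incoming weights be exchanged by the reflection that exchanges $x_1$ and $x_2$. GF preserves this symmetry, and $p_1=p_2$. Put $s_i=\beta\langle w_1,x_i\rangle$. In the clock $\kappa p_1o\,dt$,
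$$\dot\beta=\frac{\psi(s_1)+\psi(s_2)}{\beta^2},\qquad o\dot o=\frac{\varphi(s_1)+\varphi(s_2)}{\beta},\qquad \dot s_i=\beta\big(\varphi'(s_i)+\alpha\varphi'(s_{3-i})\big)+s_i\frac{\dot\beta}{\beta}.$$
For large $M$ the region $\{\beta\ge1,\ s_1\ge M,\ -M\le s_2\le-s_*\}$ is invariant:

- Inside it $1\le\varphi'(s_1)\le\mu$, and $\beta$, $o$ and $s_1$ increase.
- At $s_2=-s_*$ we have $\dot s_2\le\beta(1-\mu+\alpha\mu)<0$.
- At $s_2=-M$ we have $\dot s_2\ge\alpha+\varphi'(-M)-2M\psi(M)>0$.

Start in this region with $\beta=1$ and with $o$ large enough to fit. Then $\psi(s_2)\ge c$, $o/R=1/\sqrt2$ and $p_1\to\frac12$. So $\chi_1\ge c$, and (10) gives $\beta\ge cR^{1/3}$.

## 6 Free Shapes Lead To Larger Margins

Let $\Delta=\frac12\min\{\|x_i-x_k\|:y_i\ne y_k\}$.

**Observation 2.** Suppose that at most $k$ hidden layers contain a finite gate. Then the network is $\mu^k\prod_h\|W^{(h)}\|$-Lipschitz, so $\gamma\le\mu^k\Delta$. In particular $\gamma\le\Delta$ for every ReLU network, and $\gamma\le\mu^{K-1}\Delta$ for every Swish network.

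If the gates are frozen at nonzero values, every fitting trajectory has $\limsup\gamma\le\Delta$. Indeed, either $\Lambda\to\infty$ or $R\dot R=\kappa\nu\ge c$, and in both cases $\|W\|\to\infty$. Rescaling by (3) then sends all gates to $\pm\infty$.

### 6.1 Starting from $\beta=1$

**Theorem 4.** Let $K\ge2$ and $0<\delta<0.09$, and let all hidden layers have width two. There are a two-point dataset and a nonempty open set of weights such that GF, started from these weights with all gates equal to $1$, satisfies
$$\gamma_\infty>(1-\delta)\,\mu^{K-1}\Delta .$$
Along these trajectories $\min_j|\beta^{(h)}_j|=O(R^{-h})$ in every hidden layer.

*Proof.* Let $\lambda$ be large, $\Delta=\lambda^{1/2-K}$, and $x_\pm=(1,\pm\Delta)$ with labels $\pm1$. Put $\mathbf 1=(1,1)^T$ and $e=(1,-1)^T/\sqrt2$. Let $W^{(1)}$ have columns $s_*\mathbf 1$ and $\lambda e$, and let
$$W^{(h)}=\frac{\mathbf 1\mathbf 1^T}{2g(s_*)}+\lambda ee^T\quad(1<h<K),\qquad W^{(K)}=\lambda e^T .$$
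We claim that for $h<K$, as $\lambda\to\infty$,
$$z^{(h)}(x_\pm)=m_h\mathbf 1\pm d_he,\qquad m_h\to s_*,\qquad d_h\sim\mu^{h-1}\lambda^h\Delta .$$
This is clear for $h=1$. If it holds for some $h<K$, then $d_h\to0$. Apply $\varphi$ to both coordinates and use the mean value theorem. This gives $a^{(h)}(x_\pm)=\tilde m\mathbf 1\pm\tilde de$ with $\tilde m\to s_*g(s_*)$ and $\tilde d\sim\mu d_h$. Multiplication by $W^{(h+1)}$ completes the induction.

At the output we obtain $q_\pm\sim\mu^{K-1}\lambda^K\Delta\to\infty$. Also $\rho\sim\lambda$. By Lemma 1, $\Gamma\sim\mu^{K-1}\Delta$. Fix $\lambda$ so large that $\Gamma>(1-\delta)\mu^{K-1}\Delta$. This is an open condition on the weights, and Theorem 1 gives the first claim.

Suppose that $\min_j|b^{(h)}_j|\to\infty$ along some sequence of times. Then (7) and Observation 2 give $\gamma_\infty\le\mu^{K-2}\Delta$. This is impossible because $(1-\delta)\mu>1$. ∎

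### 6.2 Arbitrary data

**Theorem 5.** Let $x_1,\dots,x_n$ be distinct and have last coordinate $1$, and let the labels be arbitrary. For all sufficiently large $K$, the network with hidden widths $(n+1,1,\dots,1,2)$ has a nonempty open set of initializations from which $\gamma_\infty>1/21$.

*Proof.* It suffices to find a point $(W,b)$ of (P) with unit-norm layers and margin above $1/21$. Indeed, by continuity we can make all its shapes finite. By (3) and Lemma 1, the parameters $(\lambda W,\lambda^{-h}b^{(h)})$ then satisfy $\Gamma>1/21$ for large $\lambda$. This condition is open, and Theorem 1 applies. We build $(W,b)$ in three stages.

**Encoding the labels.** Choose $e$ such that the numbers $t_i=\langle e,x_i\rangle$ are distinct. Order them increasingly and pick $t_0<t_1$. Thanks to the constant coordinate, the functions $\max(\langle e,x\rangle-t_{k-1},0)$, $1\le k\le n$, are ReLU neurons. Their values on the data form an invertible triangular matrix. Hence there are a matrix $V$ and a vector $o$, both of norm $1$, and a $\delta>0$ such that $\langle o,S_{+\infty}(Vx_i)\rangle=\delta y_i$.

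Let $W^{(1)}$ consist of the row $\sqrt{1-\eta}\,(0,\dots,0,1)$ and the rows of $\sqrt\eta\,V$, with all shapes $+\infty$. Let $W^{(2)}=(\sqrt{1-\eta},\sqrt\eta\,o^T)$. According to the label, $z^{(2)}(x_i)$ takes one of the two values
$$z_\pm=1-\eta\pm\eta\delta .$$
For small $\eta>0$ both are close to $1$, and $\sigma=z_+/z_->1$.

**Amplifying the gap.** Fix a large $s$. Pass the two values through $J$ neurons in series, connected by weights $1$. Give each neuron the shape $s$ divided by the lower of its two input values.

Each neuron multiplies the lower value by $g(s)$. The ratio of the two values only increases, so each neuron multiplies the upper value by a factor in $[g(\sigma s),1]$. Take
$$J=\Big\lfloor\frac{\log4}{-\log g(s)}\Big\rfloor=O(e^s).$$
As $s\to\infty$ we have $g(s)^J\to\frac14$. We also have $g(\sigma s)^J\to1$, because $-\log g(\sigma s)\le e^{-\sigma s}$. Choosing first $\eta$ and then $s$, we bring the two values as close to $\frac14$ and $1$ as we like. Further neurons of shape $+\infty$ leave them unchanged, so every larger depth is available too.

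**Reading out.** Put $c_1=29/284$ and $c_2=255/284$, so that $c_1+c_2=1$. Give the last hidden layer incoming weights $(\sqrt{c_1},\sqrt{c_2})^T$, outgoing weights $(\sqrt{c_1},-\sqrt{c_2})$, and shapes $+\infty$ and $-\log(16)/\sqrt{c_2}$. It maps $z>0$ to
$$z\Big(c_1-\frac{c_2}{1+16^z}\Big).$$
This equals $7/142$ at $z=1$ and $-7/142$ at $z=\frac14$. Since $7/142>1/21$, we are done. ∎

**Implications.** Theorem 4 gives a provable advantage of the kind asked about in [3]. From one and the same initialization, frozen gates end with margin at most $\Delta$, while trained gates end with nearly $\mu^{K-1}\Delta$, the most that any Swish network can have. The gain comes from the range in which Swish is steeper than ReLU. Shrinking gates keep the neurons in that range while the weights grow.

Theorem 5 shows that this gain must be interpreted with care, since it also holds for random labels. Deep Swish networks with unit-norm layers shatter every finite set of inputs with last coordinate $1$, with margin $1/21$. So they admit no uniform margin bound that depends only on the Frobenius norms and the size of the inputs. This contrasts with the depth-independent bounds for ReLU networks of Golowich, Rakhlin and Shamir [4].

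## 7 Conclusions

Training the gates changes the problem that gradient flow solves in the limit. The Swish symmetry supplies a monotone margin, and the conservation law together with the slow growth of the gates keeps the layers balanced. What remains of the gates is a free choice of activation for each neuron. Training can be forced to use this freedom, and the resulting gain in margin can be exponential in the depth. Several questions remain.

**Convergence of shapes.** We proved that the rescaled weights converge. For the shapes we only characterized the regular limits, and we do not know whether there can be more than one.

**Typical initializations.** Theorems 1–3 hold for every fitting trajectory. Theorems 4 and 5 hold on open sets, which may have small probability under standard initializations. It is open how much of the gain is typically realized.

**Other activations and algorithms.** The monotonicity in Lemma 3 uses only (3). It therefore holds for every smooth activation of the form $z\,g(\beta z)$, for instance GELU [5] with a trained scale. Biases in deeper layers, discrete steps and momentum are not covered here.
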